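\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{printed}{Printed statement}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\oscn}{\widehat{\mathrm{osc}}_n}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Covering-Free Certification of Transport MCMC\\ via Two Lenses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

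\begin{abstract}
The convergence of a flow-based independence sampler is controlled by the oscillation of the log-density ratio $h$. The main theorem of \citet{HuA} bounds this oscillation on a credible set by the sample oscillation plus $2M_\cK\eps^*$, and its proof shows that the sample covers the set. We give a half-page proof, with the same constants and a smaller failure probability, that uses no net, covering number or concentration inequality. It rests on two observations: \emph{(i)} the sample only has to come close to one maximiser and one minimiser of $h$; \emph{(ii)} at each of these points, an intersection of two balls supplies both the volume bound and the Lipschitz bound. We state one hypothesis that the original proof uses tacitly, namely that the credible set is not thin at scale $\eps^*$. An explicit example shows that the theorem is false without it. We prove that the hypothesis is automatic for convex credible sets, which include both of the original rigorous applications, and for every admissible target once the sample is large enough.
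\end{abstract}

\section{Introduction}
\label{sec:intro}

Transport MCMC builds Metropolis--Hastings proposals from a learned approximation $q_\phi$ of the target density $\pi$ \citep{Parno2018,Gabrie2022}. For the independence sampler, any upper bound on the oscillation of $h=\log(\pi/q_\phi)$ gives a lower bound on the spectral gap \citep{MT1996}. A sample shows this oscillation only from below, so a certificate has to account for what the sample missed.

The main theorem of \citet[Section~5.3]{HuA} addresses this on a highest posterior density (HPD) set $\cK$. It asserts that, with probability at least $1-\delta$,
\[
  \osc_\cK(h)\le\oscn+2M_\cK\eps^*.
\]
Here $\oscn$ is the sample oscillation, $M_\cK$ bounds $\|\nabla h\|$ on $\cK$, and $\eps^*$ is an explicit radius. The proof counts the samples in $\cK$ by Hoeffding's inequality and conditions on that count. It then covers $\cK$ by balls, bounds their number and their volumes inside $\cK$, takes a union bound over the cover, and interpolates. The companion papers \citep{HuB,HuC} also rely on covering to control the oscillation over a whole credible set, and we know of no other proof.

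\paragraph{Contribution 1: A proof without covering.}
The extrema of $h$ are fixed before the sample is drawn. We place a \emph{lens}, an intersection of two balls, at a maximiser and at a minimiser, and ask for one sample point in each. A one-line inequality bounds the volume of a lens (Lemma~\ref{lem:lens}), and a union bound over two events finishes the proof (Theorem~\ref{thm:main}). The set $\cK$ need not be convex or connected, and the gradient bound is needed only on $\cK$.

\paragraph{Contribution 2: The scope of the theorem.}
The statement cannot be proved exactly as printed, because it is false when $\cK$ has thin parts (Example~\ref{ex:ring}). Its uncorrected variant, which \citet{HuA} includes but regards as non-rigorous, fails even for a ball (Example~\ref{ex:ball}). We therefore add Assumption~\ref{asm:thick}, which makes precise the picture of the boundary used in the original proof. Proposition~\ref{prop:geometry} derives this assumption from the curvature bound when $\cK$ is convex or a ball of radius $\eps^*$ rolls inside it. Table~\ref{tab:summary} collects the outcome.

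\begin{table}[ht]
\centering
\caption{Status of the printed statement, with its constants unchanged. Assumptions~\ref{asm:hpd}--\ref{asm:lip} are in force in every row.}
\label{tab:summary}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Further condition & Corrected (``rigorous'') form & Plain (``practical'') form\\
\midrule
Assumption~\ref{asm:thick} at scale $\eps^*$ & true (Theorem~\ref{thm:main}) & can fail (Example~\ref{ex:ball})\\
$\cK$ convex & true (Corollary~\ref{cor:printed}) & can fail (Example~\ref{ex:ball})\\
an $\eps^*$-ball rolls inside $\cK$ & true (Corollary~\ref{cor:printed}) & can fail (Example~\ref{ex:ball})\\
$n$ large enough & true (Corollary~\ref{cor:printed}) & true (Corollary~\ref{cor:printed})\\
none & can fail (Example~\ref{ex:ring}) & can fail (Example~\ref{ex:ring})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:background} recalls the printed statement, and Section~\ref{sec:why} gives the two counterexamples. Section~\ref{sec:main} contains the proof and its consequences, and does not depend on Section~\ref{sec:why}. Section~\ref{sec:discussion} compares the two proofs.

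\section{Background}
\label{sec:background}

\subsection{Setup and notation}

The target is $\pi=e^{-U}/Z$ on $\R^d$. Since principal curvatures enter the statement, we take $d\ge2$ and $U$ of class $C^2$. The proposal $q_\phi$ is the density obtained from $\cN(0,I_d)$ by a fixed diffeomorphism, the flow, and $h=\log\pi-\log q_\phi$. We write $B(x,t)$ for a closed ball and $V_d$ for the volume of the unit ball. The three assumptions of \citet{HuA} are as follows.

\begin{assumption}[HPD credible set]\label{asm:hpd}
For some $\alpha\in(0,1)$, the set $\cK=\{U\le u_\alpha\}$ has mass $1-\alpha$ and is compact. Its diameter is $D$ and its density floor is $\pi_{\min}=e^{-u_\alpha}/Z$.
\end{assumption}

\begin{assumption}[Smooth HPD boundary]\label{asm:smooth}
The gradient of $U$ does not vanish on $\{U=u_\alpha\}$.
\end{assumption}

\begin{assumption}[Local regularity]\label{asm:lip}
The function $h$ is $C^1$ near $\cK$. We put $M_\cK=\max_\cK\|\nabla h\|$.
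\end{assumption}

Let $\kappa$ be the largest principal curvature of $\partial\cK$, with the sign chosen so that balls have positive curvature. Then $\kappa>0$ by compactness, and we put $r=1/\kappa$. For independent $X_1,\dots,X_n\sim\pi$, define
\[
  \osc_\cK(h)=\max_\cK h-\min_\cK h,
  \qquad
  \oscn=\max_i h(X_i)-\min_i h(X_i).
\]

\subsection{The covering bound}

Fix $\delta\in(0,1)$ and set
\[
  c_d=\frac{d+1}{d}\,\frac{V_{d-1}}{V_d},
  \qquad
  \omega_d(\eps)=\frac{V_d}{2}(1-c_d\kappa\eps),
  \qquad
  n_{\mathrm{eff}}=\Bigl\lfloor n(1-\alpha)-\sqrt{\tfrac n2\ln\tfrac3\delta}\Bigr\rfloor .
\]

\begin{printed}[{\citealp[Section~5.3]{HuA}}]
Under Assumptions~\ref{asm:hpd}--\ref{asm:lip}, let $\eps^*$ be the least $\eps>0$ with $c_d\kappa\eps<1$ and
\begin{equation}\label{eq:cover}
  \Bigl(\frac D\eps+1\Bigr)^{d}
  \bigl(1-\pi_{\min}\,\omega_d(\eps)\,\eps^d\bigr)^{n_{\mathrm{eff}}}\le\frac\delta3 .
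\end{equation}
Then $\osc_\cK(h)\le\oscn+2M_\cK\eps^*$ with probability at least $1-\delta$.
\end{printed}

We call this the \emph{corrected form}. The \emph{plain form} replaces $\omega_d(\eps)$ by $V_d/2$ and drops the condition $c_d\kappa\eps<1$.

\section{Why the Printed Statement Needs a Correction}
\label{sec:why}

\subsection{Curvature does not control thickness}

Two gently curved sheets of a boundary can lie very close together. This distinction between curvature and bottlenecks is familiar from the theory of reach \citep[Theorem~3.4]{Aamari2019}. Here it allows $\cK$ to have a part that the sample is unlikely to visit.

\begin{example}[A thin ring]\label{ex:ring}
Take $d=2$, $n=10^4$, $\delta=0.05$ and the identity flow, so that $q_\phi=\cN(0,I_2)$. Write $s=\|x\|$. For $0<\eta<0.1$, choose a smooth $\chi(s)\in[0,1]$ that equals $1$ for $|s-6|\le2\eta$ and $0$ for $|s-6|\ge3\eta$. Put
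\[
  U(x)=\bigl(1-\chi(s)\bigr)\frac{s^2}{2}+\chi(s)\Bigl(\frac92+(s-6)^2-\eta^2\Bigr),
  \qquad \alpha=\pi\bigl(U>\tfrac92\bigr).
\]
Then $\cK=\{s\le3\}\cup\{|s-6|\le\eta\}$, Assumptions~\ref{asm:hpd}--\ref{asm:lip} hold, $\kappa=1/3$ and $D<13$.

As $\eta\to0$, the mass of the band $\{|s-6|\le3\eta\}$ tends to zero, $\alpha\to e^{-9/2}$ and $\pi_{\min}\to0.00176\ldots$. Also $\omega_2(1)=(V_2-1)/2>1.07$. For small $\eta$ we thus have $n_{\mathrm{eff}}\ge9700$ and $\pi_{\min}\omega_2(1)\ge0.0018$. The left side of~\eqref{eq:cover} at $\eps=1$ is then at most $14^2e^{-17}<\delta/3$. Hence $\eps^*\le1$ in both forms.

Up to an additive constant, $h=s^2/2-U$. This function vanishes off the band, exceeds $13.5$ at $s=6$, and has radial derivative $12-s$ on the ring. So $M_\cK=6+\eta$. With probability tending to one as $\eta\to0$, the sample misses the band, and then
\[
  \oscn+2M_\cK\eps^*\le0+12.2<13.5<\osc_\cK(h).
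\]
\end{example}

\subsection{The curvature correction cannot be dropped}

\begin{example}[A ball in high dimension]\label{ex:ball}
Fix $\alpha$ and $\delta$, let $d$ be even, and take $U(x)=a\|x\|^d$ with $a=\ln(1/\alpha)$. Then $Z=V_d/a$, $\cK=B(0,1)$, $\pi_{\min}=a\alpha/V_d$, and $\pi\le a/V_d$ everywhere.

Choose a smooth $\psi$ supported in $B(0,1)$ with $\psi(0)=0.95$ and $\|\nabla\psi\|\le1$. Choose a smooth $\zeta$ that equals $1$ on $\cK$ and vanishes outside $B(0,1.001)$. Put
\[
  g(x)=\zeta(x)\bigl(\psi(x-e_1)-\psi(x+e_1)\bigr),\qquad q_\phi\propto\pi e^{-g}.
\]
This density is a positive Schwartz function, so the triangular map of \citet{Rosenblatt1952} gives a smooth flow that induces it. Since $h=g+\text{const}$, we have $M_\cK\le1$ and $\osc_\cK(h)\ge1.9$.

The identity $\|x\mp e_1/2\|^2=\frac12(\|x\|^2+\|x\mp e_1\|^2)-\frac14$ shows that $g$ vanishes outside the two balls $B(\pm e_1/2,\,0.87)$. Their total mass is at most $2a(0.87)^d$. Take $n=\lceil0.88^{-d}\rceil$ and let $d\to\infty$. Then $\oscn=0$ with probability tending to one. In the plain form, the left side of~\eqref{eq:cover} at $\eps=0.9$ is eventually at most $4^d\exp(-c\,(0.9/0.88)^d)$ for a constant $c>0$, and this tends to zero. So $2M_\cK\eps^*\le1.8<\osc_\cK(h)$ for large $d$, and the plain form fails.
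\end{example}

\section{Empirical Oscillation without Covering}
\label{sec:main}

The original proof treats the boundary inside each $\eps$-ball as a single sheet that bends no faster than a sphere of radius $r$ \citep[Section~5.2]{HuA}. This is the step that fails in Example~\ref{ex:ring}. We state it as a hypothesis here and verify it in Section~\ref{sec:geometry}.

\begin{assumption}[No thin parts at scale $\eps$]\label{asm:thick}
Every $x\in\cK$ belongs to a closed ball $B_x$ of radius $r=1/\kappa$ such that the lens $L_x=B_x\cap B(x,\eps)$ lies in $\cK$.
\end{assumption}

The ball $B_x$ itself may extend outside $\cK$. The assumption passes to balls of smaller radius, so our results also hold if $\kappa$ is read as the largest \emph{absolute} principal curvature.

\subsection{Lens lemma}

\begin{lemma}[Volume of a lens]\label{lem:lens}
If a closed ball $B$ of radius $r=1/\kappa$ contains $x$, then $\Vol(B\cap B(x,\eps))\ge\omega_d(\eps)\,\eps^d$ for every $\eps>0$.
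\end{lemma}

\begin{proof}
Take $x=0$ and $B=B(se_1,r)$ with $0\le s\le r$. On a line parallel to $e_1$, the two balls cut out intervals of fixed lengths whose midpoints are $s$ apart. Increasing $s$ cannot enlarge their overlap, so we may assume $s=r$.

If $\|y\|\le\eps$ and $y_1\ge\kappa\eps^2/2$, then
\[
  \|y-re_1\|^2=\|y\|^2-2ry_1+r^2\le r^2 .
\]
The lens therefore contains a half-ball with a slab of thickness $\kappa\eps^2/2$ removed. Its volume is at least
\[
  \tfrac12V_d\eps^d-V_{d-1}\eps^{d-1}\cdot\tfrac12\kappa\eps^2\ \ge\ \omega_d(\eps)\,\eps^d. \qedhere
\]
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Empirical oscillation guarantee]\label{thm:main}
Suppose Assumptions~\ref{asm:hpd}--\ref{asm:thick} hold at a scale $\eps>0$ with $c_d\kappa\eps<1$, and put $m=\pi_{\min}\,\omega_d(\eps)\,\eps^d$. Then, with probability at least $1-2(1-m)^n$,
\begin{equation}\label{eq:main}
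  \boxed{\;\osc_\cK(h)\le\oscn+2M_\cK\,\eps.\;}
\end{equation}
If $\eps$ satisfies~\eqref{eq:cover}, and in particular if $\eps=\eps^*$, this probability is at least $1-2\delta/3$.
\end{theorem}

\begin{proof}
Fix a maximiser $x^+$ and a minimiser $x^-$ of $h$ on $\cK$, and let $L^+,L^-\subseteq\cK$ be their lenses. Each has $\pi$-mass at least $m$ by Lemma~\ref{lem:lens}. So, outside an event of probability at most $2(1-m)^n$, there are sample points $X_i\in L^+$ and $X_j\in L^-$.

Lenses are convex, so the segments $[x^+,X_i]$ and $[x^-,X_j]$ lie in $\cK$. Both have length at most $\eps$. By the mean value theorem,
\[
  h(x^+)-h(x^-)\le h(X_i)-h(X_j)+2M_\cK\eps\le\oscn+2M_\cK\eps .
\]
Finally, $0<m\le\pi(\cK)<1$ and $n_{\mathrm{eff}}\le n$, so \eqref{eq:cover} implies $(1-m)^n\le\delta/3$.
\end{proof}

The margin $\delta/3$ that \citet{HuA} sets aside for estimating $u_\alpha$ is left unspent. When $u_\alpha$ is known, confidence $1-\delta$ already follows from
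\begin{equation}\label{eq:new}
  n\,\pi_{\min}\,\omega_d(\eps)\,\eps^d\ge\ln(2/\delta),
\end{equation}
which involves neither $D$ nor $n_{\mathrm{eff}}$.

\begin{remark}[No case of the covering argument is lost]\label{rem:nothing}
The original proof relies on two assertions. One is that $\Vol(\cK\cap B(x,\eps))\ge\omega_d(\eps)\eps^d$ for $x\in\cK$. The other is that $|h(y)-h(x^\pm)|\le M_\cK\eps$ for $y\in B(x^\pm,\eps)$. Whenever both are true, for either choice of $\omega_d$, the proof above works with $L^\pm=\cK\cap B(x^\pm,\eps)$ and without Assumption~\ref{asm:thick}.
\end{remark}

\begin{remark}[Related work]
Asking only for a sample point near an optimiser is the classical analysis of pure random search \citep{Brooks1958}. The closest statement we know is that of \citet[Proposition~30]{MV2017}, for uniform samples on a convex body. It corresponds to the volume bound $(\eps/D)^d\Vol(\cK)$, which for a ball is $2^{d-1}$ times smaller than the half-ball volume required here. Bounding local volume by means of an interior ball is standard in set estimation and random coverage; see \citet[proof of Proposition~1]{Aaron2017} and \citet[Section~3]{Higgs2024}. Our proof combines these two known ideas. \citet[Section~2.3]{HuB} displays a radius with no covering-number factor, but only as a simplified stand-in for a bound obtained by covering.
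\end{remark}

\subsection{Verifying the geometric assumption}
\label{sec:geometry}

Let $\nu(p)$ be the inward unit normal at $p\in\partial\cK$. A ball of radius $\tau$ \emph{rolls inside} $\cK$ if $B(p+\tau\nu(p),\tau)\subseteq\cK$ for all $p\in\partial\cK$. For a compact domain with $C^2$ boundary this holds for some $\tau>0$ \citep[Section~14.6]{GT2001}. Blaschke's rolling theorem states that, if the domain is also convex and its principal curvatures are at most $\kappa$, one may take $\tau=1/\kappa$ \citep{BrooksStrantzen1989}; see \citet{Revesz2009} for this formulation.

\begin{proposition}[From curvature to lenses]\label{prop:geometry}
Under Assumptions~\ref{asm:hpd} and~\ref{asm:smooth}, Assumption~\ref{asm:thick} holds at scale $\eps$ if either \emph{(a)} $\cK$ is convex, or \emph{(b)} a ball of radius $\eps$ rolls inside $\cK$.
\end{proposition}

\begin{proof}
Write $\rho(y)=\mathrm{dist}(y,\partial\cK)$. Given $x\in\cK$, choose a nearest boundary point $p$, so that $x=p+s\nu(p)$ with $s=\rho(x)$. Put $z=p+r\nu(p)$.

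\medskip\noindent\textbf{Part (a).}
Take $B_x=B(x,r)$ if $s\ge r$, and $B_x=B(z,r)$ otherwise. In both cases $x\in B_x\subseteq\cK$, in the second by Blaschke's theorem.

\medskip\noindent\textbf{Part (b).}
If $s\ge\eps$, any ball of radius $r$ containing $x$ will do. Otherwise take $B_x=B(z,r)$. It contains $x$, because the rolling ball forces $\eps\le r$.

We first recall the standard computation of $\nabla^2\rho$ on the collar $\Gamma=\{y\in\cK:0<\rho(y)<\eps\}$ \citep[cf.][Section~14.6]{GT2001}. For $b\in\partial\cK$ and $0<t<\eps$, the rolling ball at $b$ shows that $b$ is the unique boundary point nearest to $b+t\nu(b)$. Hence $(b,t)\mapsto b+t\nu(b)$ is a $C^1$ bijection from $\partial\cK\times(0,\eps)$ onto $\Gamma$, and $\rho=t$. Its differential stretches a principal direction of curvature $k_i$ by $1-tk_i>0$, so the inverse is $C^1$ and $\nabla\rho=\nu(b)$. Differentiating once more, $\nabla^2\rho$ has eigenvalue $0$ along $\nu(b)$ and $-k_i/(1-\rho k_i)$ along the principal directions. The Hessian of $(r-\rho)^2$ therefore has eigenvalues
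\[
  2\qquad\text{and}\qquad 2\,\frac{rk_i-\rho k_i}{1-\rho k_i}\le2 .
\]
So the function $F(y)=(r-\rho(y))^2-\|y-z\|^2$ is concave along segments in $\Gamma$.

Suppose $s>0$. Then $F(x)=0$ and $\nabla F(x)=0$, and $x$ is interior to both $\cK$ and $L_x$. If the interior of $L_x$ met $\partial\cK$, some segment from $x$ within it would reach a first boundary point $y$. Since $\|y-x\|<\eps$, the segment $[x,y)$ lies in $\Gamma$. Concavity and continuity give $F(y)\le0$, that is, $\|y-z\|\ge r$. This is impossible for an interior point of $B_x$. Hence the interior of $L_x$ lies in $\cK$, and so does its closure $L_x$.

The case $s=0$ follows by letting $s\downarrow0$, since $z$ does not depend on $s$ and $\cK$ is closed.
\end{proof}

\begin{corollary}[The printed statement]\label{cor:printed}
Under Assumptions~\ref{asm:hpd}--\ref{asm:lip}, the printed statement holds
\begin{enumerate}[label=(\roman*),nosep]
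\item in the corrected form, if $\cK$ is convex or a ball of radius $\eps^*$ rolls inside $\cK$;
\item in both forms, for all $n\ge n_0$, where $n_0$ depends only on $\pi$, $\alpha$ and $\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:main} together with Proposition~\ref{prop:geometry}.

For (ii), each fixed small $\eps$ satisfies~\eqref{eq:cover} once $n$ is large. So $\eps^*\to0$ in either form, and eventually a ball of radius $\eps^*$ rolls inside $\cK$. This settles the corrected form. For the plain form, put $m_n=\pi_{\min}V_d(\eps^*)^d/2$, which tends to zero. By~\eqref{eq:cover}, $(1-m_n)^n\le(D/\eps^*+1)^{-d}\to0$, so $nm_n\to\infty$. Eventually $c_d\kappa\eps^*\le1/2$, and Theorem~\ref{thm:main} bounds the failure probability by $2e^{-nm_n/2}\to0$.
\end{proof}

\begin{remark}[The banana targets]\label{rem:banana}
Both certificates that \citet{HuA} presents as rigorous concern convex sets. In the charted five-dimensional case the set is a ball. In the original coordinates it is
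\[
  \bigl\{\,0.1(x_1^2-1)-w(\tilde x)\le x_2\le0.1(x_1^2-1)+w(\tilde x),\ \ \|\tilde x\|\le R\,\bigr\},
\]
where $\tilde x$ omits the second coordinate, $w(\tilde x)=(R^2-\|\tilde x\|^2)^{1/2}$ and $R^2=\chi^2_{d,0.99}$. Since $\nabla^2w\preceq-I/R$, the lower function is convex, and the upper one is concave when $R\le5$. For $d=2,5,10$ we have $R^2\approx9.21,\ 15.09,\ 23.21$. These three sets are therefore convex, although that paper describes them as non-convex.
\end{remark}

\subsection{Spectral gap lower bounds}

Let $\gamma$ be the spectral gap of the independence sampler whose target and proposal are $\pi$ and $q_\phi$ conditioned on $\cK$.

\begin{corollary}[Gap certificate]\label{cor:gap}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-2(1-m)^n$,
\[
  \gamma\ge\exp\bigl(-\oscn-2M_\cK\eps\bigr).
\]
If $h$ is $C^2$ near $\cK$, then with probability at least $1-3(1-m)^n$ the same bound holds with $M_\cK$ replaced by $\max_{i:X_i\in\cK}\|\nabla h(X_i)\|+\eps\max_\cK\|\nabla^2h\|_{\mathrm{op}}$.
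\end{corollary}

\begin{proof}
We use the minorisation of \citet{MT1996}. The ratio $W=\pi_\cK/q_\cK$ of the conditioned densities has mean one under $q_\cK$, so $\beta:=1/\max W\ge e^{-\osc_\cK(h)}$. Accepted moves from $x$ have density $q_\cK(y)\min\{1,W(y)/W(x)\}\ge\beta\pi_\cK(y)$. The kernel is thus a mixture of exact sampling, with weight $\beta$, and a $\pi_\cK$-invariant Markov kernel. Hence $\gamma\ge\beta$, and \eqref{eq:main} gives the first claim. For the second, add a third lens at a maximiser of $\|\nabla h\|$ on $\cK$ and apply the mean value inequality to $\nabla h$.
\end{proof}

\begin{remark}[The conversion formula]
\citet[Section~2.2]{HuA} uses the larger quantity $2/(1+e^{\osc_\cK(h)})$, which is not a valid lower bound in general. Suppose $h$ is constant on each of two parts of $\cK$, with conditional target masses $(\frac14,\frac34)$ and proposal masses $(\frac1{10},\frac9{10})$. Then $e^{\osc_\cK(h)}=3$ and the formula gives $\frac12$. The chain leaves the two parts with probabilities $\frac3{10}$ and $\frac1{10}$, so $\gamma\le\frac25$.
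\end{remark}

\subsection{Numerical evaluation}

Table~\ref{tab:numbers} applies condition~\eqref{eq:new} to the two certificates of Remark~\ref{rem:banana}. The inputs are those reported by \citet{HuA}. We have not re-verified the sample oscillations or the numerical gradient bounds, and the last two columns are conditional on them.

\begin{table}[ht]
\centering
\caption{Certificates at $\delta=0.05$. Here $\eps^*$ is the reported covering radius and $\eps$ satisfies~\eqref{eq:new}. The pairs $(\pi_{\min},c_d\kappa)$ used are $(1.59\times10^{-3},\,0.61)$ and $(5.35\times10^{-6},\,0.291)$.}
\label{tab:numbers}
\medskip
\begin{tabular}{@{}lccccccc@{}}
\toprule
Target & $n$ & $\oscn$ & $M_\cK$ & $\eps^*$ & $\eps$ & $\osc_\cK(h)\le$ & $\gamma\ge$\\
\midrule
banana, $d=2$ & $10^4$ & 0.273 & 0.0433 & 0.863 & 0.46 & 0.313 & 0.73\\
banana, $d=5$ (charted) & $10^5$ & 1.343 & 1.820 & 1.796 & 1.34 & 6.23 & $1.9\times10^{-3}$\\
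\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

\paragraph{Summary of contributions.}
The guarantee follows from the volume of one lens, a union bound over two events and the mean value theorem. Hoeffding's inequality, the conditioning, the net and the covering-number estimate are no longer needed. The shorter route also avoids two further gaps in the covering proof. First, a sample that meets every ball of an $\eps$-cover is only guaranteed to be a $2\eps$-net, whereas each of our lenses lies within $\eps$ of its extremum. Second, a gradient bound on a non-convex set gives no control along a segment that leaves the set, whereas our segments stay in a lens. Proposition~\ref{prop:geometry} supplies the passage from curvature to local geometry, which a complete covering proof would need as well.

\paragraph{Limitations.}
Theorem~\ref{thm:main} has one more hypothesis than the printed statement, and we obtain the plain form only for large $n$. Examples~\ref{ex:ring} and~\ref{ex:ball} show that neither restriction can simply be removed. The flow must be fixed independently of the certification sample, as it is in the printed statement and in its two rigorous applications; we claim no uniformity over flows. Finally, the gap bounds concern the chain restricted to $\cK$ and give no control of the tails.

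\begin{thebibliography}{99}
\small

\bibitem[Aamari et~al.(2019)]{Aamari2019}
E.~Aamari, J.~Kim, F.~Chazal, B.~Michel, A.~Rinaldo, and L.~Wasserman.
\newblock Estimating the reach of a manifold.
\newblock \emph{Electronic Journal of Statistics}, 13, 2019. arXiv:1705.04565.

\bibitem[Aaron et~al.(2017)]{Aaron2017}
C.~Aaron, A.~Cholaquidis, and A.~Cuevas.
\newblock Detection of low dimensionality and data denoising via set estimation techniques.
\newblock \emph{Electronic Journal of Statistics}, 11, 2017. arXiv:1702.05193.

\bibitem[Brooks(1958)]{Brooks1958}
S.~H.~Brooks.
\newblock A discussion of random methods for seeking maxima.
\newblock \emph{Operations Research}, 6(2):244--251, 1958.

\bibitem[Brooks and Strantzen(1989)]{BrooksStrantzen1989}
J.~N.~Brooks and J.~B.~Strantzen.
\newblock Blaschke's rolling theorem in $\R^n$.
\newblock \emph{Memoirs of the American Mathematical Society}, 80(405), 1989.

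\bibitem[Gabri\'e et~al.(2022)]{Gabrie2022}
M.~Gabri\'e, G.~M.~Rotskoff, and E.~Vanden-Eijnden.
\newblock Adaptive Monte Carlo augmented with normalizing flows.
\newblock \emph{PNAS}, 119(10):e2109420119, 2022.

\bibitem[Gilbarg and Trudinger(2001)]{GT2001}
D.~Gilbarg and N.~S.~Trudinger.
\newblock \emph{Elliptic Partial Differential Equations of Second Order}.
\newblock Springer, 2001.

\bibitem[Higgs et~al.(2024)]{Higgs2024}
F.~Higgs, M.~D.~Penrose, and X.~Yang.
\newblock Covering one point process with another.
\newblock arXiv:2401.03832, 2024.

\bibitem[Hu(2026a)]{HuA}
J.~Hu.
\newblock Non-vacuous certification of transport MCMC via oscillation-controlled normalizing flows.
\newblock arXiv:2606.01078, 2026.

\bibitem[Hu(2026b)]{HuB}
J.~Hu.
\newblock Self-certifying transport MCMC via dual spectral-gap certificates.
\newblock arXiv:2605.30722, 2026.

\bibitem[Hu(2026c)]{HuC}
J.~Hu.
\newblock Folded transport MCMC: Eliminating label switching by sampling on a fundamental domain.
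\newblock arXiv:2606.04307, 2026.

\bibitem[Malherbe and Vayatis(2017)]{MV2017}
C.~Malherbe and N.~Vayatis.
\newblock Global optimization of Lipschitz functions.
\newblock arXiv:1703.02628, 2017.

\bibitem[Mengersen and Tweedie(1996)]{MT1996}
K.~L.~Mengersen and R.~L.~Tweedie.
\newblock Rates of convergence of the Hastings and Metropolis algorithms.
\newblock \emph{Annals of Statistics}, 24(1):101--121, 1996.

\bibitem[Parno and Marzouk(2018)]{Parno2018}
M.~D.~Parno and Y.~M.~Marzouk.
\newblock Transport map accelerated Markov chain Monte Carlo.
\newblock \emph{SIAM/ASA Journal on Uncertainty Quantification}, 6(2):645--682, 2018.

\bibitem[R\'ev\'esz(2009)]{Revesz2009}
Sz.~Gy.~R\'ev\'esz.
\newblock A discrete extension of the Blaschke rolling ball theorem.
\newblock arXiv:0903.4815, 2009.

\bibitem[Rosenblatt(1952)]{Rosenblatt1952}
M.~Rosenblatt.
\newblock Remarks on a multivariate transformation.
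\newblock \emph{Annals of Mathematical Statistics}, 23(3):470--472, 1952.

\end{thebibliography}
\end{document}
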